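# A SHORT CONVERGENCE PROOF AND A CORRECTED ITERATION BOUND FOR AN IMAGE SPACE BRANCH-AND-BOUND ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global convergence of the image space branch-and-bound algorithm of Jiao, Ma and Shang for minimax linear fractional programming over a polytope. The proof uses one inequality and one count of the nodes of a binary tree, and it also bounds the number of iterations. We recover the published iteration bound when the denominators have nonnegative coefficients, and for every instance once the denominators are introduced as variables. An example shows that the published bound is false without some such condition. For the unmodified algorithm on an arbitrary instance, it holds after the tolerance is divided by an explicit constant.

**Key words:** *minimax linear fractional programming, global optimization, branch-and-bound, convergence, computational complexity*

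**Mathematics Subject Classification:** *90C26, 90C32*

## 1 Introduction

The problem studied in this note is

$$
\text{(MLFP)}:\quad \min\ \Psi(x)=\max_{1\le i\le p}f_i(x)\quad\text{s.t.}\quad x\in D=\{x\in R^n\mid Ax\le b,\ x\ge0\},
$$

where

$$
f_i(x)=\frac{N_i(x)}{Q_i(x)},\qquad N_i(x)=\sum_{j=1}^n d_{ij}x_j+g_i,\qquad Q_i(x)=\sum_{j=1}^n e_{ij}x_j+h_i .
$$

Throughout, $D$ is nonempty and bounded, and no $Q_i$ vanishes on $D$. Compactness is also used in [7, Section 2], and Remark 5.2 shows that it cannot simply be dropped. We write $r^*$ for the optimal value and call $x\in D$ *$\epsilon$-optimal* if $\Psi(x)\le r^*+\epsilon$.

Methods for (MLFP) include parametric algorithms [2], interior-point algorithms [3] and branch-and-bound algorithms [6, 12]. Jiao, Ma and Shang [7] branch on the values of the $p$ ratios, and related algorithms appear in [5, 8]. The paper [7] has two main statements. Its Theorem 3.1 asserts global convergence. Its Theorem 4.2 asserts that an $\epsilon$-optimal point is found within $S(\epsilon)$ iterations, where

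$$
S(\delta)=2^{\sum_{i=1}^p\left\lceil\log_2\max\{1,\,(U_i^0-L_i^0)/\delta\}\right\rceil}-1 \tag{1.1}
$$

and $[L_i^0,U_i^0]$ is the range of $f_i$ on $D$. The maximum with $1$ is left implicit in [7]; without it the bound could be negative.

In [7], convergence is obtained from two equivalent problems, an approximation theorem and a limit along nested rectangles, in the manner of Horst and Tuy [4]. The iteration bound has a separate proof, which removes rectangles level by level. Another established method compares volumes. Balakrishnan, Boyd and Balemi [1] combine it with a bound on the aspect ratios of the rectangles, and Zhang [11] uses volumes of simplices for multiplicative programs. Closest to our argument is the idea of combining a bound on the relaxation error with a count of the levels of the search tree, as in Schöbel and Scholz [10]. We claim no novelty for that idea, and we invoke no result from these works.

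The contributions of this note are as follows. (1) We prove the convergence theorem of [7] in full, with no equivalent problem, nested subsequence, volume or aspect ratio. (2) The same argument gives the iteration bound $S(\epsilon/\kappa)$, where $\kappa$ is defined in (2.1). This is exactly $S(\epsilon)$ when the denominators have nonnegative coefficients, and every instance can be rewritten in that form. (3) We show that Theorem 4.2 of [7] is false as stated, so that a correction of this kind is unavoidable.

Section 2 estimates the error of the relaxation. Section 3 states the algorithm and proves convergence, and Section 4 bounds the number of iterations. The counterexample is in Section 5, and Section 6 concludes.

## 2 Linear Relaxation and Its Error

Each $Q_i$ has constant sign on $D$. Changing the signs of both $N_i$ and $Q_i$ alters neither $f_i$ nor the relaxation below, so we assume $Q_i>0$ on $D$. Write $Q_i=P_i-M_i+h_i$, where

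$$
P_i(x)=\sum_{j:\,e_{ij}>0}e_{ij}x_j,\qquad M_i(x)=\sum_{j:\,e_{ij}<0}|e_{ij}|x_j
$$

are nonnegative on $D$. Since $D$ is compact, we can fix $\kappa>0$ such that

$$
P_i(x)\le\kappa Q_i(x)\quad\text{and}\quad M_i(x)\le\kappa Q_i(x)\qquad(x\in D,\ i=1,\dots,p). \tag{2.1}
$$

Let $f=(f_1,\dots,f_p)$ and $\Omega^0=\prod_i[L_i^0,U_i^0]$. A rectangle $\Omega=\prod_i[L_i,U_i]\subseteq\Omega^0$ has *size* $\zeta(\Omega)=\max_i(U_i-L_i)$. The relaxation of [7] over $\Omega$ is the linear program

$$
\text{(LRP)}:\begin{cases}\min & r\\ \text{s.t.}& L_iP_i(x)-U_iM_i(x)+h_iy_i\le N_i(x)\le U_iP_i(x)-L_iM_i(x)+h_iy_i,\\ & y_i\le r\quad(i=1,\dots,p),\qquad x\in D,\quad y\in\Omega.\end{cases}
$$

Let $LB(\Omega)$ be its optimal value, with $LB(\Omega)=+\infty$ if it is infeasible. When it is feasible, let $x(\Omega)$ be the $x$-part of the optimal solution computed. Subtracting $y_iQ_i(x)$ puts the two-sided constraint in the form

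$$
-(y_i-L_i)P_i-(U_i-y_i)M_i\ \le\ N_i-y_iQ_i\ \le\ (U_i-y_i)P_i+(y_i-L_i)M_i. \tag{2.2}
$$

**Lemma 2.1.** (i) *If $x\in D$ and $f(x)\in\Omega$, then $LB(\Omega)\le\Psi(x)$.*

(ii) *If $LB(\Omega)$ is finite, then $\Psi(x(\Omega))\le LB(\Omega)+\kappa\zeta(\Omega)$.*

*Proof.* (i) For $y=f(x)$ the middle term of (2.2) is zero, so $(x,f(x),\Psi(x))$ is feasible.

(ii) By (2.1), the right side of (2.2) is at most $\kappa(U_i-L_i)Q_i$. Dividing by $Q_i$ shows that every feasible $(x,y,r)$ satisfies $f_i(x)\le y_i+\kappa(U_i-L_i)\le r+\kappa\zeta(\Omega)$ for all $i$. □

## 3 Algorithm and Its Convergence Analysis

### 3.1 Branching rule

To *bisect* a rectangle is to cut it at the midpoint of a longest edge. Successive bisections starting from $\Omega^0$ form a binary tree.

**Lemma 3.1.** *For every $\delta>0$, at most $S(\delta)$ nodes of this tree have size greater than $\delta$.*

*Proof.* Put $s(\Omega)=\sum_i\lceil\log_2\max\{1,(U_i-L_i)/\delta\}\rceil$. If $\zeta(\Omega)>\delta$, then $s(\Omega)\ge1$, and bisecting $\Omega$ lowers $s$ by exactly one. The ancestors of such a node also have size greater than $\delta$, so its depth is $s(\Omega^0)-s(\Omega)<s(\Omega^0)$. A binary tree has at most $2^{s(\Omega^0)}-1=S(\delta)$ nodes of depth less than $s(\Omega^0)$. □

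### 3.2 Image space branch-and-bound algorithm

The algorithm of [7] keeps a list $C$ of rectangles and the best point $x^k$ found so far, whose value is $UB_k=\Psi(x^k)$. An *iteration* is one bisection, and ties are broken arbitrarily.

**Step 1.** Choose $\epsilon\ge0$ and solve (LRP) over $\Omega^0$. Set $x^0=x(\Omega^0)$, $C=\{\Omega^0\}$ and $k=0$.

**Step 2.** Delete from $C$ every $\Omega$ with $UB_k-LB(\Omega)\le\epsilon$. If $C$ is empty, stop and return $x^k$. Otherwise take out of $C$ a rectangle $\Omega^k$ with the least lower bound, and bisect it.

**Step 3.** Solve (LRP) over each half $\Omega$ in turn. Delete $\Omega$ if $LB(\Omega)$ exceeds the value of the best point. Otherwise add $\Omega$ to $C$, and replace the best point by $x(\Omega)$ if this lowers its value. Call the resulting best point $x^{k+1}$, increase $k$ by one, and go to Step 2.

The test in Step 2 is the one used in the analysis of [7, Section 4]. The listing in [7, Section 3.2] prints a different test, which we treat in Remark 4.3.

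### 3.3 Convergence analysis

The rectangle $\Omega^k$ has survived Step 2, and $UB_k\le\Psi(x(\Omega^k))$. Lemma 2.1(ii) therefore gives

$$
\epsilon<UB_k-LB(\Omega^k)\le\kappa\zeta(\Omega^k). \tag{3.1}
$$

**Theorem 3.2.** *For every $\epsilon\ge0$, the algorithm either stops at an $\epsilon$-optimal point or generates an infinite sequence with $\Psi(x^k)\to r^*$. In the second case every accumulation point of $\{x^k\}$ is a global optimal solution of (MLFP).*

*Proof.* Fix an optimal point $x^*$. By Lemma 2.1(i), every rectangle containing $f(x^*)$ has lower bound at most $r^*$.

Suppose that $UB_k>r^*+\epsilon$. Since the upper bounds never increase, no such rectangle has been deleted, up to and including the current Step 2. One of them is therefore still in $C$. Hence the algorithm does not stop, and $LB(\Omega^k)\le r^*$.

It follows that a returned point is $\epsilon$-optimal. It also follows that, in an infinite run, $UB_k-r^*$ is at most $\epsilon$ or at most $UB_k-LB(\Omega^k)$. In both cases (3.1) yields

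$$
0\le\Psi(x^k)-r^*\le\kappa\zeta(\Omega^k).
$$

By Lemma 3.1, $\zeta(\Omega^k)\to0$, so $\Psi(x^k)\to r^*$. The last assertion holds because $D$ is closed and $\Psi$ is continuous on $D$. □

## 4 Computational Complexity Analysis

**Theorem 4.1.** *For every $\epsilon>0$, the algorithm stops at an $\epsilon$-optimal point after at most $S(\epsilon/\kappa)$ iterations.*

*Proof.* By (3.1), every bisected rectangle has size greater than $\epsilon/\kappa$. Apply Lemma 3.1 and Theorem 3.2. □

**Corollary 4.2.** *For $\epsilon>0$, the bound $S(\epsilon)$ holds in each of the following cases.*

(i) *Condition (2.1) holds with $\kappa=1$. This is so whenever all $e_{ij}$ and $h_i$ are nonnegative.*

(ii) *The instance is arbitrary, and the algorithm is applied after adding variables $w_i\ge0$ with $w_i=Q_i(x)$ and writing the ratios as $N_i(x)/w_i$.*

*Proof.* Part (i) is Theorem 4.1, since nonnegative coefficients give $M_i=0$ and $P_i\le Q_i$. The rewriting in (ii) preserves the values of the ratios, and hence $r^*$, $\Omega^0$ and $S$. The new instance falls under (i). □

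All test problems in [7] fall under (i). In (ii), the variables $w_i$ can be eliminated from (LRP), whose two-sided constraint becomes $L_iQ_i(x)\le N_i(x)\le U_iQ_i(x)$. The linear programs are thus no larger than before. Constraints of this form are familiar from sum-of-ratios problems; see Kuno [9].

**Remark 4.3.** The test printed in Step 4 of [7] deletes $\Omega$ when $\Psi(x(\Omega))-LB_k\le\epsilon$, where $LB_k$ is the least lower bound in $C$ before deletion. With that test, Theorem 3.2 remains true, and the bounds above still limit the number of iterations needed to find an $\epsilon$-optimal point.

Indeed, while $UB_k-LB_k>\epsilon$, that test deletes nothing, $LB(\Omega^k)=LB_k\le r^*$, and (3.1) holds. The proofs above apply throughout this phase. At the first $k$ with $UB_k-LB_k\le\epsilon$ we still have $LB_k\le r^*$, so $x^k$ and all later best points are $\epsilon$-optimal.

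It remains to see that the run is finite when $\epsilon>0$. Shrinking a rectangle shrinks the feasible set of (LRP). Together with the printed test and Lemma 2.1(ii), this gives

$$
LB_{k+1}\ge LB(\Omega^k)>LB_k+\epsilon-\kappa\zeta(\Omega^k).
$$

In an infinite run, Lemma 3.1 would then force $LB_k\to\infty$, although $LB_k\le\max_iU_i^0$.

## 5 A Counterexample

The proof of Lemma 4.1 in [7] treats $f(x(\Omega))$ as a point of $\Omega$, which (LRP) does not guarantee. The following instance shows that the resulting bound fails. Let $K=2^t$ with an integer $t\ge2$, let $\epsilon=1/4$, and consider

$$
\min\ \max\left\{\frac{x_1}{1+x_2-x_3},\ \frac{1-x_1}{1+x_2-x_3}\right\}\quad\text{s.t.}\quad 0\le x_1\le1,\quad 0\le x_2=x_3\le K. \tag{5.1}
$$

Here $r^*=1/2$, $\Omega^0=[0,1]^2$ and $S(\epsilon)=15$, and we may take $\kappa=K$.

**Proposition 5.1.** *On (5.1), the algorithm performs at least $K^2/16$ iterations, however ties are broken. This exceeds $S(\epsilon)$ when $K\ge16$.*

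*Proof.* Constraint (2.2) reads $|N_i(x)-y_i|\le x_2(U_i-L_i)$. If both edges of $\Omega$ have length at least $1/K$, it is satisfied by $x=(0,K,K)$ and $y=(L_1,L_2)$. This point is then optimal, and $LB(\Omega)=\max\{L_1,L_2\}$.

Divide $[0,1/4]^2$ into $K^2/16$ squares of side $1/K$, and let $\Sigma$ be one of them. A rectangle containing $\Sigma$ has lower bound less than $1/4$, whereas $UB_k\ge1/2$. It is therefore never deleted, under either test.

All edges in the tree are dyadic intervals. If a node properly contains $\Sigma$, its longest edge has length at least $2/K$, and so one of its halves contains $\Sigma$. Consequently $\Sigma$ itself must be generated and bisected before the algorithm stops. □

Theorem 4.1 gives the upper bound $16K^2-1$ for (5.1), so its dependence on $\kappa$ has the right order on this family.

The bound $S(\epsilon)$ also fails if one asks only that an $\epsilon$-optimal point be found, without stopping. Take $t=15$. During the first $15$ iterations all edges have length at least $1/K$, so every linear program may return $(0,K,K)$. Then $\Psi(x^{15})=1>r^*+\epsilon$.

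**Remark 5.2.** If the upper bound $K$ is removed from (5.1), the numerators and denominators remain bounded on $D$, but $D$ is unbounded. Every linear program may now return a point $(0,u,u)$ with $u$ large, where $\Psi=1$. The rectangle containing the origin always has lower bound $0$. The algorithm can thus run forever with the nonoptimal point $x^k=x^0$, and the conclusion of Theorem 3.2 fails.

## 6 Conclusion

For (MLFP) over a polytope, inequality (3.1) and Lemma 3.1 suffice to prove both the convergence of the image space algorithm and the iteration bound $S(\epsilon/\kappa)$. The bound $S(\epsilon)$ of [7] is false in general. It is valid for denominators with nonnegative coefficients, and for every instance after the rewriting in Corollary 4.2(ii).
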